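\documentclass[journal]{IEEEtran} \onecolumn
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathsf{H}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Xs}{X^\star}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
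\DeclareMathOperator{\topv}{top}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\MatDist}{MatDist}

\begin{document}

\title{Low Rank Phase Retrieval from Subsampled Fourier Magnitudes:\\
Mask-Free Recovery of Generic Matrices with Diverse Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix of rank $r$, given phaseless linear measurements of each column. Its motivation is dynamic Fourier imaging, but its published guarantees need a fresh Gaussian matrix for every column. We give a guarantee for the plain oversampled Fourier transform in one, two or three dimensions, with no masks and no reference signal. At most $r^2$ frequencies are read in all columns, and each other frequency is read in a few random columns. Assume that $n\ge 2r^2$ and that the right singular vectors are incoherent and satisfy two diversity conditions, which hold for a random row space when $q\gtrsim r^4$. Then, for almost every left factor, a polynomial-time algorithm recovers the matrix exactly with high probability, up to column phases and one global flip. For constant incoherence and diversity parameters it uses $O(nr\log n+qr^2)$ magnitudes, for any condition number. This covers complex matrices with $r\ge2$ and real matrices with $r\ge3$. The count is within a logarithmic factor of optimal when $qr\le n$, whereas the published Gaussian guarantees need order $nr^3$. For complex matrices we also prove stability to small noise, with polynomial amplification in a smoothed model, and we treat an arbitrary fixed measurement matrix. There, a combinatorial condition on the rows suffices for recovery up to a list of two, and is necessary up to a factor of two in $r$. Oversampled Fourier ptychography with connected apertures satisfies it.
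\end{abstract}

\section{Introduction}
In phase retrieval (PR), a signal of length $n$ has to be reconstructed from the magnitudes of linear measurements. In diffraction imaging these measurements are Fourier coefficients, and this case is notoriously difficult. A one-dimensional signal typically shares its Fourier magnitudes with exponentially many others \cite{BP}. A generic image is determined by them \cite{Hayes}, but the problem can be very badly conditioned \cite{BEGM}. Most recovery guarantees therefore change the measurements, to Gaussian vectors \cite{CSV} or to randomly masked transforms \cite{CLS,HL}.

Low Rank Phase Retrieval (LRPR) \cite{VNE,NNV,NV} treats $q$ frames of a changing scene together and assumes that they form a matrix of rank $r$. The aim is to read only $m\ll n$ magnitudes per frame in applications such as dynamic Fourier ptychography \cite{JCNHV}. Nayer and Vaswani \cite{NV} showed that this is possible if every frame has its own Gaussian measurement matrix. An imaging system, however, has one fixed matrix, and one can only choose which of its outputs to read. We show that this freedom is enough when the scene is generic and its frames are sufficiently diverse. The variation of the scene does the work that masks usually do.

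\subsection{The Fourier LRPR Problem and Notation}

\subsubsection{The Problem}
Let $\F$ be $\R$ or $\C$. Write the unknown matrix as
\[
\Xs=UB,\qquad U\in\F^{n\times r},\qquad B=[b_1,\dots,b_q]\in\F^{r\times q},\qquad BB^\ct=qI .
\]
So $B^\ct/\sqrt q$ is an orthonormal basis for the right singular subspace, and $U$ carries the singular values. A known matrix $A\in\C^{N\times n}$, with rank $n$ and no zero row, is common to all columns. Let $z_i^\ct$ be row $i$ of $AU$. We observe some of the numbers
\begin{equation}\label{obs}
y_{ik}=|(A\Xs)_{ik}|=|z_i^\ct b_k|,\qquad i\in[N],\ k\in[q].
\end{equation}

Our main case is the Fourier transform. Index the pixels by the box $\prod_{j=1}^D\{0,\dots,n_j-1\}$, where $D\le3$, $n_j\ge2$ and $n=\prod_j n_j$. The transform with oversampling factor $\ell$ has $N=\ell^Dn$ rows and is given by
\[
(F_\ell x)_\zeta=\frac1{\sqrt n}\sum_t x(t)\,\zeta^t,\qquad
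\zeta\in\cG_\ell:=\{\zeta\in\C^D:\ \zeta_j^{\ell n_j}=1\text{ for all }j\}.
\]
Put $p=(n_j-1)_{j}$. The \emph{twin} of $x$ is $\tilde x(t)=\overline{x(p-t)}$, and twins of matrices are taken column by column. Since
\begin{equation}\label{twin}
(F_\ell\tilde x)_\zeta=\zeta^p\,\overline{(F_\ell x)_\zeta},
\end{equation}
no method can tell $\Xs$ from its twin $\tilde X^\star$. The phase of each column is also lost.

Let $\cH$ be the real vector space of self-adjoint $r\times r$ matrices over $\F$. A \emph{quartic} is a function $b\mapsto\phi(b)$ on $\F^r$ that is a real quadratic form in $bb^\ct\in\cH$. The dimensions of $\cH$ and of the space of quartics are
\[
R=r^2,\quad Q=\tbinom{r+1}{2}^2\quad(\F=\C),\qquad\qquad
R=\tbinom{r+1}2,\quad Q=\tbinom{r+3}4\quad(\F=\R).
\]

\emph{Sampling pattern.} A fixed set $I_0$ of $R$ rows, the \emph{navigators}, is read in every column. In addition, each row $i$ is read in a multiset $J_i$ of $s$ columns. These $Ns$ columns are drawn independently and uniformly from $[q]$. There is no other randomness in the measurements.

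Both of our assumptions concern only the row space of $\Xs$.

\begin{assumption}[Incoherence and quadratic diversity]\label{as1}
There are $\mu\ge1$ and $\tau\in(0,1]$ such that
\begin{enumerate}
\item[(a)] $\|b_k\|\le\mu\sqrt r$ for all $k$;
\item[(b)] for every $H\in\cH$, at least $\tau q$ columns satisfy $|b_k^\ct Hb_k|\ge\tau\|H\|_F$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Quartic diversity]\label{as2}
No nonzero quartic vanishes at all of $b_1,\dots,b_q$. Equivalently, there is a $\gamma>0$ such that
$\big(\frac1q\sum_k\phi(b_k)^2\big)^{1/2}\ge\gamma\max_{\|b\|=1}|\phi(b)|$ for every quartic $\phi$.
\end{assumption}

Part (a) of Assumption \ref{as1} is the incoherence assumption of \cite{NV}. Assumption \ref{as2} needs $q\ge Q$, and then holds for almost every row space. For a uniformly random row space with $q\ge Cr^2$, Assumption \ref{as1} holds with high probability with $\tau\ge c$ and $\mu^2\le C(1+r^{-1}\log q)$. If $q\ge Cr^4$, then also $\gamma\ge c$. See Appendix \ref{app:random}.

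\subsubsection{Notation}
We write ${}^\ct$ for the conjugate transpose, ${}^\top$ for the transpose, and $\iu=\sqrt{-1}$. The norms $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for linear maps. As in \cite{NV}, $\Dist(x,x')=\min_{|\theta|=1}\|x-\theta x'\|$ with $\theta\in\C$, and $\MatDist(X,X')^2=\sum_k\Dist(x_k,x_k')^2$. For $H\in\cH$, $\topv(H)$ is a vector $b\in\F^r$ that minimizes $\|H-bb^\ct\|_F$. The orthogonal projector onto $\range(A)^\perp$ is $P^\perp$, and $A_P$ is the submatrix of $A$ with rows in $P$. The letters $C,c$ denote positive absolute constants that may change between uses.

We say that $U$ is \emph{rigid} for $A$ if
\begin{equation}\label{gap}
\sigma(U):=\min\Big\{\|P^\perp\diag(d)AU\|_F:\ d\in\C^N,\ \|d\|=1,\ \textstyle\sum_i d_i=0\Big\}>0 .
\end{equation}
This means that only a constant rescaling of the rows keeps the columns of $AU$ inside $\range(A)$.

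\subsection{Contributions, Existing Work, and Related Problems}

\subsubsection{Contributions}
Under Assumptions \ref{as1} and \ref{as2}, with $n\ge2r^2$, we prove the following.
\begin{itemize}
\item \emph{Exact recovery without masks} (Theorem \ref{thm:main}). For almost every $U$, $O(\tau^{-4}\mu^2nr\log n+qr^2)$ Fourier magnitudes suffice to recover $\Xs$ or its twin in polynomial time, up to column phases. This holds for complex matrices with $r\ge2$ and real matrices with $r\ge3$. It holds even for $D=1$, where no single column is determined by all of its Fourier magnitudes.
\item \emph{Arbitrary fixed measurement matrices} (Theorem \ref{thm:general}). For complex $\Xs$, a condition on partitions of the rows of $A$ guarantees that, for almost every $U$, one of two outputs is correct. If the same condition fails with $2r$ in place of $r$, then almost every instance has uncountably many solutions. The condition holds for oversampled ptychography and Fourier ptychography with connected windows.
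\item \emph{Stability} (Theorems \ref{thm:noise} and \ref{thm:smooth}). In the complex Fourier case, the error is linear in the level of any sufficiently small bounded noise. If an arbitrary bounded $U$ is slightly perturbed at random, the amplification factor is polynomial.
\end{itemize}
For exact recovery of complex matrices with $n\ge Q$, Assumption \ref{as2} can be removed at a small cost, so that order $r^2$ columns can suffice (Corollary \ref{cor:few}).

\subsubsection{Existing Work}
LRPR was introduced by Vaswani, Nayer and Eldar \cite{VNE}. The first complete guarantee \cite{NNV} needed order $nr^4\log(1/\epsilon)$ samples for accuracy $\epsilon$. Nayer and Vaswani \cite{NV} lowered this to order $\kappa^8\mu^2nr^2(r+\log(1/\epsilon))$, where $\kappa$ is the condition number. Their later gradient method \cite{NV2} has the same dependence on $n$ and $r$. These are the best published bounds that we know, and all of them are for independent Gaussian matrices. Methods that exploit redundancy between frames work well on Fourier data \cite{JCNHV,Lo,Tian}, but we know of no earlier recovery guarantee for LRPR with mask-free Fourier measurements.

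\subsubsection{Related Problems}
The closest problem is \emph{vectorial phase retrieval}, due to Raz, Dudovich and Nadler \cite{RDN}; see also \cite{JH,UFCB}. There, the full spectra of two signals and of \emph{known} linear combinations of them are measured. The missing phases then solve a linear system, which has a unique solution if two polynomials are coprime. The same principle appears in blind channel identification \cite{XLTK} and in blind gain and phase calibration \cite{LLB,LLB2}. Our last step in the complex case is this linear system, and Lemma \ref{lem:rigid}(a) is the standard coprimality argument. In LRPR the combinations $b_k$ are unknown, and only a small part of each spectrum is read.

Our first step finds the $b_k$ from quadratic measurements whose measurement vectors are also unknown. For Gaussian inputs, quadratic maps can be learned by moment methods \cite{CLLZ}. We use no distributional model. We learn from the data the map that detects rank-one matrices through their $2\times2$ minors, a map familiar from tensor decomposition \cite{DL}. Parametrizing a Veronese surface from its equations is a related task, solved by Lie algebra methods in \cite{GHPS}.

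Several other ideas are borrowed. Navigator samples come from low rank dynamic MRI \cite{Liang}. Our second step is PhaseLift without trace minimization \cite{CSV,DH}, analyzed by Mendelson's small ball method as in \cite{Tropp,KKRT}. The partition condition comes from a theorem of Lov\'asz \cite{Lovasz,RW} that is used in graph rigidity. The $\bar\partial$ estimate behind Theorem \ref{thm:smooth} is modeled on Wolff's proof of the corona theorem \cite{Garnett}.

\subsection{Organization}
Sec.~\ref{sec:main} gives the algorithm and the noise-free guarantees. Sec.~\ref{sec:proof} derives these from four lemmas, which are proved in Appendices \ref{app:lemmas} and \ref{app:real}. Sec.~\ref{sec:noise} states the stability results, which are proved in Appendix \ref{app:noise}. Sec.~\ref{sec:concl} concludes.

\section{The algorithm and guarantees for noise-free Fourier LRPR}\label{sec:main}

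\subsection{The Algorithm}
Put $Z_i=z_iz_i^\ct$ if $\F=\C$, and $Z_i=\mathrm{Re}(z_iz_i^\ct)$ if $\F=\R$. Then $Z_i\in\cH$ is positive semidefinite, has rank at most two, and $y_{ik}^2=b_k^\ct Z_ib_k$. The navigator readings of column $k$ are therefore
\begin{equation}\label{hk}
h_k:=(y_{ik}^2)_{i\in I_0}=\cS(b_kb_k^\ct),\qquad\text{where}\quad
\cS:\cH\to\R^R,\quad \cS(H)=(\tr Z_iH)_{i\in I_0}.
\end{equation}
The map $\cS$ is unknown, but it is the same for all columns. Algorithm \ref{alg:main} has three steps. Step 1 identifies $\cS$, and hence the $b_k$, up to a change of basis and conjugation. Step 2 uses the $b_k$ as measurement vectors and solves one $r$-dimensional PR problem per row of $A$. Each row is then known up to a phase (and, if $\F=\R$, up to conjugation). Step 3 removes this ambiguity by requiring the columns to lie in $\range(A)$.

\begin{algorithm}[ht]
\caption{LRPR with a fixed measurement matrix}\label{alg:main}
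\begin{algorithmic}[1]
\State (Step 1) $\hat\cS\gets\textsc{Unlift}(h_1,\dots,h_q)$, and $\hat b_k\gets\topv(\hat\cS^{-1}h_k)$ for $k\in[q]$.
\State (Step 2) $\hat Z_i\gets\arg\min_{H\in\cH,\,H\succeq0}\sum_{k\in J_i}(\hat b_k^\ct H\hat b_k-y_{ik}^2)^2$ for $i\in[N]$.
\If{$\F=\C$}
\State (Step 3) $\hat Y_{ik}\gets\topv(\hat Z_i)^\ct\,\hat b_k$ for all $i,k$.
\State $\hat d\gets\arg\min_{\|d\|^2=N}\|P^\perp\diag(d)\hat Y\|_F$. Return $\hat X=A^\dagger\diag(\hat d)\hat Y$.
\Else
\State (Step 3) Pick $i_0$ with $\rank\hat Z_{i_0}=2$, and write $\hat Z_{i_0}=v_1v_1^\top+v_2v_2^\top$ with $v_1,v_2\in\R^r$.
\State Solve for $\hat U\in\C^{n\times r}$: $(A\hat U)^\top e_i$ lies in the complex range of $\hat Z_i$ for all $i$, and $(A\hat U)^\top e_{i_0}=v_1+\iu v_2$.
\State Return $\hat X=\hat U[\hat b_1,\dots,\hat b_q]$.
\EndIf
\end{algorithmic}
\end{algorithm}

Step 1 calls Algorithm \ref{alg:unlift}. It uses the test set $\cT$ that consists of $e_j$ for $j\ge2$, $e_1-e_2$, and $e_j+e_l$ for $j<l$, together with $e_j+\iu e_l$ for $j<l$ if $\F=\C$. The matrices $aa^\ct$, $a\in\cT$, form a basis of $\cH$. Every $a\in\cT$ is at distance at least one from the line through $e_1$.

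\begin{algorithm}[ht]
\caption{\textsc{Unlift}$(h_1,\dots,h_q)$}\label{alg:unlift}
\begin{algorithmic}[1]
\State Let $\Pi$ project onto the orthogonal complement of the top $Q$ left singular vectors of $[h_k\otimes h_k]_{k\in[q]}$.
\State For $u,v\in\C^R$ put $\Phi(u,v)=\Pi(u\otimes v+v\otimes u)$. Let $\cK(v_1,\dots)=\{u\in\C^R:\Phi(u,v_j)=0\text{ for all }j\}$.
\State Choose a pair that maximizes $\|\Phi(h_k,h_l)\|$, and relabel it as $h_1,h_2$.
\If{$\F=\R$}
\State $\cW\gets\cK(h_1)\cap\R^R$.
\Else
\State Take a basis $u_1,u_2$ of $\cK(h_1,h_2)\cap\R^R$ that is orthonormal for $\psi(u)=-\langle\Phi(u,u),\Phi(h_1,h_2)\rangle$.
\State $\cW\gets\cK(h_1,u_1+\iu u_2)$.
\EndIf
\State Let $W\in\F^{R\times r}$ be an orthonormal basis of $\cW$ whose first column is parallel to the projection of $h_1$ on $\cW$.
\For{$a\in\cT$}
\State With $w=Wa$, find the least norm $u\in\R^R$ such that $\Phi(u,w)=0$ and $\Phi(u,h_1)=-\Phi(w,\bar w)$.
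\State $\hat\cS(aa^\ct)\gets u-\dfrac{\langle\Phi(u,u),\Phi(u,h_1)\rangle}{2\|\Phi(u,h_1)\|^2}\,h_1$.
\EndFor
\State Extend $\hat\cS$ linearly to $\cH$ and return it.
\end{algorithmic}
\end{algorithm}

The whole method consists of polynomially many arithmetic operations and singular value decompositions of polynomial size, and $N$ convex least squares problems over the $r\times r$ semidefinite cone. This is what we mean by polynomial time. As usual, our statements refer to exact solutions of these subproblems.

\subsection{Guarantees for the Noise-Free Problem}
Throughout, we take
\begin{equation}\label{sdef}
s=\lceil C\tau^{-4}\mu^2\,r\log N\rceil
\end{equation}
with a large enough absolute constant $C$.

\begin{theorem}[Fourier magnitudes without masks]\label{thm:main}
Let either $\F=\C$, $r\ge2$ and $A=F_2$, or $\F=\R$, $r\ge3$ and $A=F_4$. Let $n\ge2r^2$, and let $I_0$ be any $R$ points of $\cG_1$, no two of which are complex conjugates. Suppose that $B$ satisfies Assumptions \ref{as1} and \ref{as2}. Then the following holds with probability at least $1-N^{-10}$ over the $J_i$. For all $U\in\F^{n\times r}$ outside a null set that does not depend on $B$ or on the $J_i$, Algorithm \ref{alg:main} returns $\hat X$ with
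\[
\MatDist(\hat X,\Xs)=0\qquad\text{or}\qquad\MatDist(\hat X,\tilde X^\star)=0 .
\]
It reads at most $qr^2+Ns=O(\tau^{-4}\mu^2nr\log n+qr^2)$ magnitudes in total, and at most $r^2+2Ns/q+C\log(Nq)$ in each column.
\end{theorem}

To treat other imaging systems, call $A$ \emph{$\ell$-coupled} if every partition of its rows into nonempty sets $P_1,\dots,P_t$ satisfies
\begin{equation}\label{coupled}
\ell\Big(\sum_{j=1}^t\rank A_{P_j}-n\Big)\ \ge\ t-1 .
\end{equation}
The bracket counts the linear relations that link different parts. The right side counts the relative phases between the parts.

A \emph{ptychographic matrix} is a stack of maps $x\mapsto F^{(j)}(\pi_j\odot(Tx)|_{E_j})$. Here $T$ is invertible, the windows $E_j$ are nonempty sets of pixels that cover the box, and $\pi_j$ has no zero on $E_j$. The map $F^{(j)}$ is the twice oversampled Fourier transform of a box containing $E_j$. Taking $T=I$ gives ptychography, and taking $T$ to be the discrete Fourier transform gives Fourier ptychography. The windows are \emph{connected} if the graph that joins intersecting windows is connected.

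\begin{theorem}[Any fixed measurement matrix]\label{thm:general}
Let $\F=\C$, $r\ge2$ and $n\ge r^2$. Suppose that $B$ satisfies Assumptions \ref{as1} and \ref{as2}.
\begin{enumerate}
\item[(i)] Let $A$ be $r$-coupled, and let $I_0$ index any $r^2$ linearly independent rows. Run Step 3 on both $\hat Y$ and its complex conjugate. With probability at least $1-N^{-10}$, for almost every $U$, one of the two outputs satisfies $\MatDist(\hat X,\Xs)=0$. Moreover $|\hat Y|=|A\Xs|$ entrywise.
\item[(ii)] Suppose that $A$ is not $2r$-coupled. Then, for almost every $U$, there are uncountably many $X$ of rank at most $r$, at positive $\MatDist$ from each other, with $|AX|=|A\Xs|$ in all $Nq$ entries.
\item[(iii)] Every ptychographic matrix with connected windows is $r$-coupled. So is every $A$ that has $N\ge(rn-1)/(r-1)$ rows, any $n$ of which are independent.
\end{enumerate}
\end{theorem}

In (i), the other output can be rejected by comparing $|A\hat X|$ with $|\hat Y|$, unless it agrees with $\Xs$ in all $Nq$ magnitudes. In that case no method can separate the two.

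\begin{corollary}[Few columns]\label{cor:few}
Let $\F=\C$ and $n\ge Q$. With a modified Step 1 that reads $O(\tau^{-1}r^4(r^2+\log N))$ further magnitudes, the recovery claims of Theorems \ref{thm:main} and \ref{thm:general}(i) hold without Assumption \ref{as2}.
\end{corollary}

\begin{proof}
Both theorems and the corollary are proved in Sec.~\ref{sec:proof}.
\end{proof}

\subsection{Discussion}
We treat $\mu$ and $\tau$ as constants here.

\subsubsection{Sample complexity}
Even if $B$ is known, $U$ has at least $nr$ real degrees of freedom. So Theorem \ref{thm:main} is optimal up to a factor $\log n$ when $qr\le n$, that is, when there are many more pixels than frames. Each frame needs $m\ll n$ readings once $q\gg r\log n$ and $n\gg r^2+\log q$.

Nayer and Vaswani \cite{NV} argue that their bound $nr^3$ should not be improvable by non-convex methods. They attribute one extra factor of $r$ to the column-wise measurements and one to the missing phases. Our measurements have both features, and neither factor multiplies $n$. This does not refute their argument, which concerns independent Gaussian matrices. It shows that sharing measurement vectors between columns can help. We do need $m\gtrsim r^2$, where \cite{NV} needs only $m\gtrsim r$ up to logarithms.

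\subsubsection{The assumptions}
Incoherence alone cannot suffice for Fourier data. Suppose that each column equals one of $r$ fixed signals, each used equally often. Then $\mu=1$, but the problem splits into $r$ unrelated PR problems, which for $D=1$ typically have exponentially many solutions. Assumption \ref{as1}(b) excludes this. Some exceptional $U$ must be excluded too. If the polynomials of all columns share a factor, that factor can be replaced by its twin without changing any magnitude \cite{UFCB}.

\subsubsection{Oversampling}
The last part of Theorem \ref{thm:general}(iii) applies to any $N$ distinct frequencies in one dimension, because $A$ is then a Vandermonde matrix. So an oversampling ratio of $1+1/(r-1)$ is enough. A single complex signal needs a ratio of about two just to match its number of real unknowns.

\section{Proving Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

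\subsection{Lemmas needed for the three steps}

\begin{lemma}[Step 1]\label{lem:unlift}
Let $r\ge2$, let $\cS:\cH\to\R^R$ be any linear isomorphism, and let $h_k=\cS(b_kb_k^\ct)$. Suppose that no nonzero quartic vanishes at all the $b_k$. Then Algorithm \ref{alg:unlift} is well defined. There is an invertible $G\in\F^{r\times r}$ such that its output is either $H\mapsto\cS(GHG^\ct)$ or $H\mapsto\cS((GHG^\ct)^\top)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:unlift}. \end{proof}

\begin{lemma}[Step 2]\label{lem:rows}
Suppose that Assumption \ref{as1} holds. With probability at least $1-N^{-11}$, every $i\in[N]$ and every $\Delta\in\cH$ with at most two negative eigenvalues satisfy
\begin{equation}\label{rowineq}
\Big(\frac1s\sum_{k\in J_i}(b_k^\ct\Delta b_k)^2\Big)^{1/2}\ge\frac{\tau^2}8\|\Delta\|_F .
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:rows}. \end{proof}

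\begin{lemma}[Step 3, complex case]\label{lem:rigid}
Let $\F=\C$ and $r\ge2$.
\begin{enumerate}
\item[(a)] If $A$ consists of the columns of $F_2$ indexed by a nonempty set $E$ of pixels, then almost every $U$ is rigid.
\item[(b)] For a general $A$, almost every $U$ is rigid if and only if $A$ is $r$-coupled.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:rigid}. \end{proof}

\begin{lemma}[Step 3, real case]\label{lem:real}
Let $\F=\R$, $r\ge3$ and $A=F_4$. For almost every $U$, some $Z_i$ has rank two, and
\[
\{V\in\C^{n\times r}:\ (AV)^\top e_i\text{ lies in the complex range of }Z_i\text{ for all }i\}=\mathrm{span}_\C\{U,\tilde U\}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:real}. \end{proof}

\subsubsection*{Brief proof sketch}
The points $h_k$ lie on a linear image of the set of rank-one matrices. By Assumption \ref{as2}, the quadratic equations that they satisfy are exactly the images of the $2\times2$ minors. So $\Phi$ evaluates these minors in unknown coordinates, and $\cK(h_1)$ is the tangent space at $b_1b_1^\ct$. Intersecting tangent spaces isolates the space $\{cb_1^\ct:c\in\C^r\}$, which supplies linear coordinates for $c$. The minors then convert $cb_1^\ct$ into $cc^\ct$. For Step 3, oversampling turns an identity on the grid into an identity between polynomials. The unknown phase becomes a rational function without poles, and so it is constant.

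\subsection{Proof of Theorem \ref{thm:main}}

\emph{The navigators.} The rows of $A$ indexed by $\cG_1$ form a unitary matrix. So for $\F=\C$ the vectors $z_i$, $i\in I_0$, can be prescribed arbitrarily by the choice of $U$. For $\F=\R$ they can be given arbitrary real values, since the only constraint is conjugate symmetry and $I_0$ contains no conjugate pair. (Such an $I_0$ exists because $n\ge2R$.) Choosing them to be the elements of $\cT$ makes $\cS$ invertible. Thus $\det\cS$ is a nonzero polynomial in the real and imaginary parts of $U$, and $\cS$ is invertible for almost every $U$. Fix such a $U$ that also satisfies the conclusion of Lemma \ref{lem:rigid}(a) or Lemma \ref{lem:real}. Work on the event of Lemma \ref{lem:rows}.

\emph{Step 1.} Apply Lemma \ref{lem:unlift}. Its two alternatives coincide if $\F=\R$. If the second one occurs, replace all $b_k$ and $z_i$ by their conjugates. This preserves the data and \eqref{rowineq}, and it turns the second alternative into the first. We then have $\hat\cS^{-1}h_k=G^{-1}b_kb_k^\ct G^{-\ct}$, so $\hat b_k$ equals $G^{-1}b_k$ up to a phase.

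\emph{Step 2.} The matrix $G^\ct Z_iG$ is feasible and has zero residual. Hence $\Delta=G^{-\ct}\hat Z_iG^{-1}-Z_i$ satisfies $b_k^\ct\Delta b_k=0$ for all $k\in J_i$. It has at most two negative eigenvalues, because $\hat Z_i\succeq0$ and $\rank Z_i\le2$. By \eqref{rowineq}, $\Delta=0$. So $\hat Z_i=G^\ct Z_iG$.

\emph{Step 3, complex case.} The first two steps give
\begin{equation}\label{Yhat}
\hat Y=\Theta_1\,A\Xs\,\Theta_2\qquad\text{or}\qquad\hat Y=\Theta_1\,\overline{A\Xs}\,\Theta_2,
\end{equation}
where $\Theta_1,\Theta_2$ are diagonal and unitary. Consider the first case. Since $B$ has rank $r$ and $U$ is rigid, the objective vanishes exactly when $\diag(d)\Theta_1$ is a multiple of $I$. The constraint $\|d\|^2=N$ makes this multiple a phase $\theta$. Thus $\hat X=\theta\Xs\Theta_2$.

By \eqref{twin}, the second case is the first case for $\tilde X^\star=\tilde U\bar B$. The map $v\mapsto\diag(\zeta^p)\bar v$ is an isometry that preserves $\range(A)$, so $\sigma(\tilde U)=\sigma(U)>0$. The same argument returns $\tilde X^\star$ up to column phases.

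\emph{Step 3, real case.} Replacing $U$ by $UG$ preserves the conclusion of Lemma \ref{lem:real}, so we may take $G=I$. Let $f=(AU)^\top e_{i_0}$. Then $Z_{i_0}=(\mathrm{Re}f)(\mathrm{Re}f)^\top+(\mathrm{Im}f)(\mathrm{Im}f)^\top$ has rank two. Hence $[v_1,v_2]=[\mathrm{Re}f,\mathrm{Im}f]\,O$ for an orthogonal $2\times2$ matrix $O$, and $v_1+\iu v_2$ equals $f$ or $\bar f$ up to a phase. By \eqref{twin}, $(A\tilde U)^\top e_{i_0}$ equals $\bar f$ up to a phase. As $f$ and $\bar f$ are independent, Lemma \ref{lem:real} shows that the linear system has exactly one solution. It equals $U$ or $\tilde U$ up to a phase.

\emph{Sample counts.} Apart from the navigators, the number of readings in a column is at most a binomial variable $\xi$ with mean $\lambda=Ns/q$. Since $\E2^\xi\le e^\lambda$, we have $\Pr(\xi\ge2\lambda+t)\le2^{-t}$. Take $t=\log_2(qN^{11})$ and a union bound over the columns. \hfill$\square$

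\subsection{Proof of Theorem \ref{thm:general}}

(i) The navigator rows are independent, so $\cS$ is again invertible for almost every $U$. The derivation of \eqref{Yhat} used no other property of $A$. Either $\hat Y$ or its conjugate falls in the first case of \eqref{Yhat}, and Lemma \ref{lem:rigid}(b) supplies rigidity.

(ii) Take a partition that violates \eqref{coupled} for $\ell=2r$. Consider the real polynomial map
\[
U\longmapsto\big(\mathrm{vec}(A_{P_j}U)\,\mathrm{vec}(A_{P_j}U)^\ct\big)_{j=1}^t .
\]
Where all $A_{P_j}U\ne0$, it takes values in a manifold of real dimension $\sum_j(2r\rank A_{P_j}-1)\le2rn-2$. Its differential has locally constant rank near almost every $U$. So the fiber through almost every $U$ contains a manifold of dimension at least two. For $U'$ in this fiber, $A_{P_j}U'$ equals $A_{P_j}U$ up to a phase, and so $|AU'B|=|AUB|$.

Suppose that $\MatDist(U'B,U''B)=0$. Then $U'HU'^\ct=U''HU''^\ct$ for every $H=b_kb_k^\ct$. These matrices span $\cH$ by Assumption \ref{as1}(b). Hence $U'\otimes\bar U'=U''\otimes\bar U''$, and $U''$ equals $U'$ up to one phase. Countably many circles cannot cover a manifold of dimension two or more, which proves the claim.

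(iii) Let $A$ be ptychographic, and suppose that $\diag(d)AU=AV$. For almost every $U$, Lemma \ref{lem:rigid}(a) applies to every window. So $d$ equals a constant $c_j$ on block $j$, and $TV=c_jTU$ on $E_j$. For almost every $U$, the matrix $TU$ has no zero row, so intersecting windows have equal constants. By connectedness, $d$ is constant. Lemma \ref{lem:rigid}(b) now shows that $A$ is $r$-coupled.

If any $n$ rows of $A$ are independent, then $\rank A_P=\min(|P|,n)$. If some part has at least $n$ rows, the bracket in \eqref{coupled} is at least $t-1$. Otherwise the bracket equals $N-n$, and $r(N-n)\ge N-1\ge t-1$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:few}}
We apply Lemma \ref{lem:unlift} to rows instead of columns. Let $I_1$ index $Q$ independent rows of $A$. Read each of them in $\lceil C\tau^{-1}(r^2+\log N)\rceil$ further random columns. By Assumption \ref{as1}(b), a random $b_kb_k^\ct$ lies outside any given proper subspace of $\cH$ with probability at least $\tau$. By the Chernoff bound, with probability at least $1-N^{-11}$ the sampled matrices $b_kb_k^\ct$ span $\cH$ for every $i\in I_1$.

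For such an $i$, the equations $v_i^\top h_k=y_{ik}^2$ then have the unique solution $v_i=(\cS^*)^{-1}(z_iz_i^\ct)$, where $\cS^*$ is the adjoint. The $Q$ vectors $z_i$, $i\in I_1$, can be prescribed arbitrarily, and the quartics form a space of dimension $Q$. So, for almost every $U$, no nonzero quartic vanishes at all of them. Let $\hat\cS_1$ be the output of Algorithm \ref{alg:unlift} on the $v_i$. By Lemma \ref{lem:unlift}, $\hat\cS_1^*h_k$ equals $G^\ct b_kb_k^\ct G$ for all $k$, or $G^\ct\bar b_k\bar b_k^\ct G$ for all $k$. Set $\hat b_k=\topv(\hat\cS_1^*h_k)$. Steps 2 and 3 are unchanged. \hfill$\square$

\section{Stability guarantee for noisy Fourier LRPR}\label{sec:noise}
Now let the readings be $y_{ik}=|z_i^\ct b_k|+\nu_{ik}$, where the noise is arbitrary subject to $|\nu_{ik}|\le\epsilon$. We run the same algorithm, with the usual numerical conventions. The two kernels in Algorithm \ref{alg:unlift} are replaced by the spans of the right singular vectors for the $2$ and the $r$ smallest singular values. The least norm solution uses the pseudo-inverse truncated to rank $R-1$. The algorithm does not need to know $\epsilon$.

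\begin{theorem}[Stability to small additive noise]\label{thm:noise}
Consider the complex case of Theorem \ref{thm:main}. There is an absolute constant $C_0$ such that the following holds with probability at least $1-N^{-10}$ over the $J_i$. Let $U$ be any rigid matrix for which $\cS$ is invertible, and put
\[
K=\max\big\{r,\ \mu,\ 1/\tau,\ 1/\gamma,\ \max\nolimits_i\|z_i\|,\ \|\cS^{-1}\|\big\}.
\]
Then, for all noise with $\epsilon\le K^{-C_0}$,
\[
\frac1{\sqrt{nq}}\min\big\{\MatDist(\hat X,\Xs),\ \MatDist(\hat X,\tilde X^\star)\big\}\le\frac{K^{C_0}\,\epsilon}{\sigma(U)} .
\]
\end{theorem}

The left side is the root mean square error per pixel. The bound depends on $n$ and $q$ only through $K$ and $\sigma(U)$. A result for almost every $U$ could still hide exponentially bad conditioning. The next theorem rules this out in the sense of smoothed analysis \cite{ST}.

\begin{theorem}[Polynomial conditioning]\label{thm:smooth}
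In the same setting, let $U=U_0+\rho\Gamma$. Here $U_0$ is any matrix with entries of modulus at most one, $\rho\in(0,1]$, and $\Gamma$ has independent standard complex Gaussian entries. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max\big\{\max\nolimits_i\|z_i\|,\ \|\cS^{-1}\|,\ 1/\sigma(U)\big\}\le\Big(\frac n{\rho\delta}\Big)^{C}.
\]
\end{theorem}

\begin{proof} Both theorems are proved in Appendix \ref{app:noise}. \end{proof}

Together, they show that inverse polynomial noise is tolerated, and that it is amplified by a factor polynomial in $n,\mu,1/\tau,1/\gamma,1/\rho$ and $1/\delta$. This holds already for $r=2$ and $D=1$. We have not tried to make the exponents small.

\section{Conclusions}\label{sec:concl}
For generic low rank matrices with incoherent and diverse columns, LRPR needs neither Gaussian measurements nor masks. Subsampled Fourier magnitudes suffice for polynomial-time recovery, and their number is nearly optimal when $qr\le n$. For complex matrices, we also determined which fixed measurement matrices allow recovery, up to a factor of two in the rank. It remains open whether the navigators can be dropped at the same sample complexity, and whether $qr^2$ can be lowered to $qr$. Our stability results cover only the complex Fourier case. Extending them to real matrices and to ptychography, with good exponents, is a natural next step.

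\appendices

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:unlift}}\label{app:unlift}

\subsubsection{Polarized minors}
For vectors put $(a\wedge c)_{jj'}=a_jc_{j'}-a_{j'}c_j$. For $r\times r$ matrices put
\[
(H\wedge H')_{jj'll'}=H_{jl}H'_{j'l'}+H'_{jl}H_{j'l'}-H_{j'l}H'_{jl'}-H'_{j'l}H_{jl'} .
\]
Expanding the right side gives
\begin{equation}\label{wedge}
(ab^\ct)\wedge(cd^\ct)=(a\wedge c)\otimes\overline{(b\wedge d)} .
\end{equation}
So replacing $H,H'$ by $THT^\ct,TH'T^\ct$ multiplies $H\wedge H'$ by $T\otimes T\otimes\bar T\otimes\bar T$, and we may compute kernels in any basis. Also by \eqref{wedge},
\begin{equation}\label{coord}
\|H\wedge e_je_l^\top\|=2\,\|H\text{ with row $j$ and column $l$ deleted}\|_F .
\end{equation}

\subsubsection{What $\Phi$ computes}
Let $\cE$ be the real span of the tensors $H_{jl}H'_{j'l'}+H'_{jl}H_{j'l'}$ with $H,H'\in\cH$. Let $\Lambda$ be the identity minus the swap of the indices $j$ and $j'$, so that $\Lambda$ maps this tensor to $H\wedge H'$. Let $\cE_0=\cE\cap\ker\Lambda$. If $\F=\R$, then $\cE_0$ consists of the fully symmetric tensors. If $\F=\C$, it consists of the Hermitian forms on the symmetric square of $\C^r$. In both cases $\dim\cE_0=Q$, and $\cE_0$ contains every $(bb^\ct)^{\otimes2}$.

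Every quartic has the form $\phi_M(b)=\langle M,(bb^\ct)^{\otimes2}\rangle$ with $M\in\cE_0$. Up to conjugation and a bounded multiplicity, each entry of $M$ is a coefficient of $\phi_M$ that involves at most four coordinates of $b$. Hence
\begin{equation}\label{polar}
\|M\|\le Cr^2\max_{\|b\|=1}|\phi_M(b)| .
\end{equation}
The hypothesis of the lemma thus says that the tensors $(b_kb_k^\ct)^{\otimes2}$ span $\cE_0$. So $\ker\Pi=(\cS\otimes\cS)\cE_0$. The maps $\Pi(\cS\otimes\cS)$ and $\Lambda$ then have the same kernel on $\cE$. Therefore there is a linear map $\Psi$, injective on $\Lambda\cE$, with
\begin{equation}\label{Psi}
\Phi(\cS H,\cS H')=\Psi(H\wedge H').
\end{equation}
If $\F=\C$, the swap is an isometric involution of $\cE$. So $\Lambda$ is twice the orthogonal projector of $\cE$ onto the complement of $\cE_0$. In this case we extend $\cS$ and $\Psi$ complex linearly. Then $\Psi$ remains injective, \eqref{Psi} holds for all $r\times r$ matrices, and $\overline{\cS(H)}=\cS(H^\ct)$.

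The $b_k$ are not all parallel, since otherwise some nonzero quartic $|c^\ct b|^4$ would vanish at all of them. By \eqref{wedge} and \eqref{Psi}, the chosen vectors $b_1,b_2$ are therefore independent. We use nothing else about this choice.

\subsubsection{The space $\cW$}
Let $\F=\C$. Use \eqref{coord} in a basis that begins with $b_1,b_2$. It shows that $\cK(h_1,h_2)$ is spanned by $\cS(b_2b_1^\ct)$ and $\cS(b_1b_2^\ct)$. Its real points are $u=\cS(\alpha b_2b_1^\ct+\bar\alpha b_1b_2^\ct)$ with $\alpha\in\C$. By \eqref{wedge}, $\Phi(u,u)=-2|\alpha|^2\Phi(h_1,h_2)$, and so
\begin{equation}\label{psi}
\psi(u)=2|\alpha|^2\|\Phi(h_1,h_2)\|^2 .
\end{equation}
A $\psi$-orthonormal basis thus corresponds to a pair $\alpha,\pm\iu\alpha$. Hence $u_1+\iu u_2$ equals $2\alpha\cS(b_2b_1^\ct)$ or $2\bar\alpha\cS(b_1b_2^\ct)$. Replacing $\cS$ by $H\mapsto\cS(H^\top)$ and each $b_k$ by $\bar b_k$ preserves the $h_k$ and exchanges these two cases. This accounts for the second alternative of the lemma, so assume the first case. By \eqref{coord} again, $\cW=\{\cS(cb_1^\ct):c\in\C^r\}$.

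If $\F=\R$, then \eqref{coord} gives directly $\cW=\{\cS(cb_1^\top+b_1c^\top):c\in\R^r\}$.

In both cases $\cW$ has dimension $r$ and contains $h_1$. So there is an invertible $G$, with $Ge_1$ parallel to $b_1$, such that for all $a\in\F^r$ and $c=Ga$,
\begin{equation}\label{Gdef}
Wa=\cS(cb_1^\ct)\quad(\F=\C),\qquad\qquad Wa=\cS(cb_1^\top+b_1c^\top)/\sqrt2\quad(\F=\R).
\end{equation}

\subsubsection{The values $\hat\cS(aa^\ct)$}
Fix $a\in\cT$, and put $c=Ga$ and $w=Wa$. Then $b_1$ and $c$ are independent. In both cases \eqref{wedge} gives
\[
-\Phi(w,\bar w)=\Phi(\cS(cc^\ct),h_1)=:\omega\ne0 .
\]
We claim that $H\in\cH$ satisfies $\Phi(\cS H,w)=0$ if and only if $H\in\mathrm{span}\{cc^\ct,b_1b_1^\ct\}$. The ``if'' part follows from \eqref{wedge}. For the converse, take a basis in which $b_1=e_1$ and $c=e_2$.

If $\F=\C$, then by \eqref{coord} $H$ is supported on row $2$ and column $1$. As $H$ is Hermitian, only $H_{11}$ and $H_{22}$ can be nonzero. If $\F=\R$, consider the entries $(j,j',l,l')$ of $H\wedge(e_1e_2^\top+e_2e_1^\top)$. For $j\ge3$, the entry $(j,1,l,2)$ equals $H_{jl}$ when $l\ne2$, and the entry $(j,2,2,1)$ equals $H_{j2}$. The entry $(1,2,1,2)$ equals $-2H_{12}$. This proves the claim.

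Since $\Phi(h_1,h_1)=0$, the real solutions of the two equations in the loop are exactly $u=\cS(cc^\ct)+th_1$ with $t\in\R$. For such a $u$ we have $\Phi(u,h_1)=\omega$ and $\Phi(u,u)=2t\omega$. The correction term therefore equals $th_1$, and $\hat\cS(aa^\ct)=\cS(Gaa^\ct G^\ct)$. The lemma follows by linearity. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rows}}\label{app:rows}
We use two known inequalities.

\emph{Matrix Bernstein} \cite[Thm.~6.1.1]{Tropp2}. Let $M$ be a sum of independent, centered, self-adjoint $r\times r$ matrices of norm at most $L$, and let $\|\E M^2\|\le v$. Then $\Pr(\|M\|\ge t)\le2r\exp(-t^2/(2v+2Lt/3))$, and $\E\|M\|\le\sqrt{2v\log2r}+\frac13L\log2r$.

\emph{Small ball method} \cite[Prop.~5.1]{Tropp}. Let $\varphi_1,\dots,\varphi_s$ be independent copies of a random vector $\varphi$, let $\varepsilon_k$ be independent random signs, and let $\mathcal D$ be a set of vectors. For $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
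\[
\inf_{\Delta\in\mathcal D}\Big(\sum_k\langle\varphi_k,\Delta\rangle^2\Big)^{1/2}\ge
\xi\sqrt s\inf_{\Delta\in\mathcal D}\Pr\big(|\langle\varphi,\Delta\rangle|\ge2\xi\big)
-2\,\E\sup_{\Delta\in\mathcal D}\Big\langle\frac1{\sqrt s}\sum_k\varepsilon_k\varphi_k,\Delta\Big\rangle-\xi t .
\]

Fix $i$, and let $\varphi=b_kb_k^\ct$ for a uniformly random $k$. Then $\E\varphi=I$, $\|\varphi\|\le\mu^2r$ and $\|\E\varphi^2\|\le\mu^2r$. Let $\mathcal D=\{\Delta\in\cH:\|\Delta\|_F=1,\ \|\Delta\|_*\le8\}$. By matrix Bernstein and \eqref{sdef}, the expected supremum is at most
\[
8\,\E\Big\|\frac1{\sqrt s}\sum_k\varepsilon_k\varphi_k\Big\|\le C\mu\sqrt{r\log2r}\le\tau^2\sqrt s/8 .
\]
Take $\xi=\tau/2$ and $t=\tau\sqrt s/4$, and use Assumption \ref{as1}(b). The lower bound becomes $\tau^2\sqrt s\,(\frac12-\frac14-\frac18)$. So \eqref{rowineq} holds on $\mathcal D$ except with probability $e^{-\tau^2s/32}\le N^{-13}$.

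Matrix Bernstein also gives $\frac12I\preceq\frac1s\sum_k\varphi_k\preceq\frac32I$ except with probability $N^{-13}$. Let $\Delta\notin\mathcal D$ have $\|\Delta\|_F=1$ and at most two negative eigenvalues. Its negative part has trace at most $\sqrt2$, so its positive part has trace at least $6$. Then $\frac1s\sum_k\langle\varphi_k,\Delta\rangle\ge3-\frac32\sqrt2>\frac18$, which implies \eqref{rowineq}. A union bound over $i$ finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
The map $d\mapsto P^\perp\diag(d)AU$ always vanishes on constants, and $U$ is rigid when the map has rank $N-1$. Its entries are linear in $U$. So if one $U$ is rigid, then almost every $U$ is.

(a) Identify the first two columns of $U$ with polynomials $f_1,f_2$ supported on $E$. We work in the ring of Laurent polynomials, which has unique factorization. Choose $f_1$ with support exactly $E$ and no zero on $\cG_2$. For each irreducible factor of $f_1$, the multiples of that factor with support in $E$ form a proper subspace, because monomials are units. Choose $f_2$ outside these finitely many subspaces. Then $f_1$ and $f_2$ are coprime.

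Suppose that $df_j=g_j$ on $\cG_2$ for $j=1,2$, with $g_1,g_2$ supported on $E$. The polynomial $f_1g_2-f_2g_1$ vanishes on $\cG_2$ and has degree less than $2n_j$ in $\zeta_j$, so it is zero. By coprimality, $g_1=hf_1$ for a Laurent polynomial $h$. Newton polytopes add under multiplication. So if $h\ne0$, then $\mathrm{Newt}(h)+\mathrm{conv}\,E\subseteq\mathrm{conv}\,E$, which forces $\mathrm{Newt}(h)=\{0\}$. Thus $h$ is constant, and so is $d$.

(b) We use Lov\'asz's theorem \cite{Lovasz}; a complete proof is in \cite[Secs.~5--7]{RW}. For nonzero subspaces $\mathcal F_1,\dots,\mathcal F_N$ of a finite-dimensional complex space and a generic hyperplane $\mathcal L$ through the origin,
\[
\dim\sum_i(\mathcal F_i\cap\mathcal L)=\min_{P_1,\dots,P_t}\ \sum_{j=1}^t\Big(\dim\sum_{i\in P_j}\mathcal F_i-1\Big),
\]
where the minimum is over all partitions of $[N]$.

Let $a_i^\top$ be row $i$ of $A$. Take $\mathcal F_i=\{a_iw^\top:w\in\C^r\}$ and $\mathcal L=\{M\in\C^{n\times r}:\tr M^\top U=0\}$. Then $\dim\sum_{i\in P}\mathcal F_i=r\rank A_P$. For generic $U$, every $a_i^\top U$ is nonzero. A matrix $V$ annihilates $\mathcal F_i\cap\mathcal L$ exactly when $a_i^\top V=d_i\,a_i^\top U$ for some $d_i$. Since $A$ is injective, $V$ and $d$ determine each other. So the solutions $d$ of $P^\perp\diag(d)AU=0$ form a space of dimension
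\[
nr-\dim\sum_i(\mathcal F_i\cap\mathcal L)=\max_{P_1,\dots,P_t}\Big[t-r\Big(\sum_j\rank A_{P_j}-n\Big)\Big].
\]
The trivial partition gives the value one. The maximum equals one exactly when $A$ is $r$-coupled. \hfill$\square$

\subsection{Random row spaces satisfy the assumptions}\label{app:random}
A uniformly random row space is given by $b_k=\Sigma^{-1/2}g_k$, where the $g_k$ are standard Gaussian and $\Sigma=\frac1q\sum_kg_kg_k^\ct$. Let $q\ge Cr^2$. With probability at least $1-Cq^{-10}$, we have $\frac12I\preceq\Sigma\preceq2I$ and $\max_k\|g_k\|^2\le C(r+\log q)$. This bounds $\mu$.

Keeping only the top Hermite component gives $\E(g^\ct Hg)^2\ge c\|H\|_F^2$ and $\E\phi(g)^2\ge c\max_{\|b\|=1}\phi(b)^2$. By hypercontractivity and the Paley--Zygmund inequality, the modulus of a polynomial of degree at most four in $g$ is at least half its root mean square with probability at least $c$. These events are unions of two half-spaces in a space of dimension $R$ for quadratics, or $Q$ for quartics. By the Vapnik--Chervonenkis theorem, their empirical frequencies are all at least $c/2$ with probability $1-e^{-c'q}$, once $q\ge CR$ or $q\ge CQ$ respectively. Composing with $\Sigma^{-1/2}$ changes both norms by bounded factors. So $\tau\ge c$, and $\gamma\ge c$ if $q\ge Cr^4$.

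\section{Extra proof needed for real matrices: Lemma \ref{lem:real}}\label{app:real}
Let $f(\zeta)\in\C^r$ be the vector polynomial whose values on $\cG_4$ are the rows of $AU$. Let $\check f(\zeta)=\zeta^pf(1/\zeta)$. For real $U$, $\check f$ is the polynomial of $\tilde U$, and $\check f=\zeta^p\bar f$ on the grid. So the complex range of $Z_\zeta$ is $\mathrm{span}\{f(\zeta),\check f(\zeta)\}$. In particular, $U$ and $\tilde U$ belong to the set in the lemma.

\emph{Where $f$ and $\check f$ are parallel.} Homogenize in each variable, so that $f$ and $\check f$ become forms of multidegree $p$ on $(\mathbb P^1)^D$. Let $\mathcal Z$ be the zero set of $f\wedge\check f$. For the moment allow $U$ to be complex, with the same formula for $\check f$.

If $\zeta\notin\{\pm1\}^D$, then $\zeta$ and $1/\zeta$ are distinct points. Since all $n_j\ge2$, evaluations at two distinct points are independent linear functionals on forms of multidegree $p$. So $U\mapsto[f(\zeta),\check f(\zeta)]$ maps onto $\C^{r\times2}$, where the matrices of rank at most one have codimension $r-1\ge2$. Hence the pairs $(\zeta,U)$ with $\zeta\in\mathcal Z\setminus\{\pm1\}^D$ form a set of dimension at most $nr+D-2$. It follows that, for $U$ outside a proper algebraic subset, $\mathcal Z\setminus\{\pm1\}^D$ has dimension at most $D-2$. For $D=1$ this means that it is empty. For $D=1$ we also require $f\wedge f'\ne0$ at $\pm1$, which again excludes only a proper algebraic subset.

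The real points of a proper algebraic subset of $\C^{n\times r}$ form a null set in $\R^{n\times r}$. Fix a real $U$ outside it. Then $f\wedge\check f$ is a nonzero polynomial of degree less than $4n_j$ in $\zeta_j$. So it is nonzero at some grid point, and there $Z_\zeta$ has rank two.

\emph{The solution space.} Let $g$ be the polynomial of a matrix $V$ in the set in the lemma. The $3\times3$ minors of $[g,f,\check f]$ vanish on $\cG_4$ and have degree less than $4n_j$ in $\zeta_j$, so they vanish identically. Thus $g=\alpha f+\beta\check f$, where $\alpha$ and $\beta$ are the rational functions on $(\mathbb P^1)^D$ determined by
\[
g\wedge\check f=\alpha\,(f\wedge\check f),\qquad f\wedge g=\beta\,(f\wedge\check f).
\]
They have no poles outside $\mathcal Z$. A nonconstant rational function on $(\mathbb P^1)^D$ has poles along a hypersurface. For $D\ge2$, the set $\mathcal Z$ contains no hypersurface, so $\alpha$ and $\beta$ are constant.

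For $D=1$ we have $\mathcal Z=\{\pm1\}$. At these points $(f\wedge\check f)'=2\zeta^pf'\wedge f\ne0$, so the zeros are simple. Both points lie on the grid, and there $g$ and $\check f$ are multiples of $f$. So $g\wedge\check f$ and $f\wedge g$ vanish at $\pm1$. Hence $\alpha$ and $\beta$ have no poles and are constant. In all cases $V\in\mathrm{span}\{U,\tilde U\}$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:noise} and \ref{thm:smooth} for noisy Fourier LRPR}\label{app:noise}

\subsection{Proof of Theorem \ref{thm:noise}}
Work on the event of Lemma \ref{lem:rows}. Write $O_K(x)$ for a quantity of size at most $K^Cx$. Call a positive number \emph{moderate} if it lies in $[K^{-C},K^C]$. Call a linear map, or a basis, moderate if its nonzero singular values are moderate. Since $K\ge r\ge2$, constants and powers of $r$ are moderate. The argument chains a bounded number of estimates, so all exponents are absolute. We choose $C_0$ last, so that every perturbation below is less than half of the relevant singular value.

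We use two facts. The first is the standard perturbation theory of Wedin \cite{SS}. If a moderate map of known rank is perturbed by $O_K(\epsilon)$, then the projectors onto its numerical kernel and range, and its truncated pseudo-inverse, change by $O_K(\epsilon)$. The second is that, for $H\in\cH$ and $\eta\ge0$,
\begin{equation}\label{rankone}
\|H-bb^\ct\|_F\le\eta(\|b\|+\eta)\quad\Longrightarrow\quad\Dist(\topv(H),b)\le6\eta .
\end{equation}
To see this, choose the phase of $\hat b=\topv(H)$ so that $\hat b^\ct b\ge0$. Put $u=\hat b-b$ and $v=\hat b+b$. Then $\hat b\hat b^\ct-bb^\ct=(uv^\ct+vu^\ct)/2$ and $u^\ct v$ is real. So
$\|u\|\|v\|/\sqrt2\le\|\hat b\hat b^\ct-bb^\ct\|_F\le2\eta(\|b\|+\eta)$.
Also $\|v\|\ge\max(\|b\|,\|u\|)$. If $\|u\|>\eta$, then $\|b\|+\eta\le2\|v\|$, and hence $\|u\|\le4\sqrt2\,\eta$.

\subsubsection{Step 1}
Below, $h_k$ and $\Phi$ denote the noise-free quantities. We have $\|b_k\|\le K^2$ and $\|\cS\|\le K^3$, so $\cS$ is moderate. The noise changes $h_k$ by $O_K(\epsilon(\|b_k\|+\epsilon))$. We construct a valid noise-free run of Algorithm \ref{alg:unlift} that stays within $O_K(\epsilon)$ of the noisy run.

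\emph{The map $\Phi$.} By Assumption \ref{as2} and \eqref{polar}, the matrix $q^{-1/2}[h_k\otimes h_k]_k$ is moderate and has rank $Q$. It is perturbed by $O_K(\epsilon)$, and hence so are $\Pi$ and $\Phi$. For $M\in\cE$, the norm $\|\Pi(\cS\otimes\cS)M\|$ is the distance from $(\cS\otimes\cS)M$ to $(\cS\otimes\cS)\cE_0$. Up to a moderate factor this is the distance from $M$ to $\cE_0$, which equals $\|\Lambda M\|/2$. So $\Psi$ in \eqref{Psi} is moderate.

\emph{The pair.} Since $BB^\ct=qI$, the average of $\|b_k\wedge b_l\|^2$ over all pairs is $2(r^2-r)\ge4$. By \eqref{wedge}, $\|\Phi(h_k,h_l)\|$ equals $\|b_k\wedge b_l\|^2$ up to a moderate factor. So the pair chosen by the noisy run has moderate $\|b_1\wedge b_2\|$, and it extends to a moderate basis. Use this pair in the noise-free run. The proof of Lemma \ref{lem:unlift} allows this.

\emph{The matrix $W$.} Apply \eqref{coord} in this basis. The map whose kernel is $\cK(h_1,h_2)\cap\R^R$ is moderate, and by \eqref{psi} the form $\psi$ has moderate eigenvalues on that kernel. Project the computed $u_1,u_2$ onto the exact kernel and orthonormalize them for the exact $\psi$. This moves them by $O_K(\epsilon)$. Use the result in the noise-free run. By \eqref{coord}, the map whose kernel is $\cW$ is then moderate too. Projecting and orthonormalizing again, with the first column along $h_1$, gives an admissible exact $W$ within $O_K(\epsilon)$ of the computed one.

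As in the noise-free proof, we may conjugate all $b_k$ and $z_i$ so that \eqref{Gdef} holds. Then $\|Ga\|\|b_1\|=\|\cS^{-1}Wa\|_F$, so $G$ is moderate.

\emph{The loop.} Each $a\in\cT$ has norm at most $\sqrt2$ and distance at least one from $\C e_1$. So $b_1,Ga$ extend to a moderate basis. In that basis, the linear system is given by the map $H\mapsto(H\wedge e_2e_1^\top,\ H\wedge e_1e_1^\top)$ on Hermitian matrices. By \eqref{coord}, it controls every entry of $H$ except $H_{11}$. So it is moderate and has rank $R-1$. The denominator $2\|\omega\|^2$ is moderate by \eqref{wedge}. The basis $\{aa^\ct\}$ of $\cH$ is moderate, since each standard basis matrix is a bounded combination of a bounded number of its elements.

We conclude that $\hat\cS$ is within $O_K(\epsilon)$ of the moderate map $H\mapsto\cS(GHG^\ct)$. Put $b_k'=G^{-1}b_k$. Applied to the noisy reading of column $k$, the map $\hat\cS^{-1}$ gives $b'_kb_k'^\ct+O_K(\epsilon(\|b_k'\|+\epsilon))$. By \eqref{rankone}, $\Dist(\hat b_k,b_k')=O_K(\epsilon)$.

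\subsubsection{Step 2}
Congruence preserves the number of negative eigenvalues. So \eqref{rowineq} holds for the $b'_k$ with a moderate constant, and hence also for the $\hat b_k$. Put $z_i'=G^\ct z_i$. For $k\in J_i$ we have $|z_i'^\ct\hat b_k|-y_{ik}=O_K(\epsilon)$. So the feasible point $z_i'z_i'^\ct$ has root mean square residual $O_K(\epsilon(\|z_i'\|+\epsilon))$, and the residual of $\hat Z_i$ is no larger. Applying the inequality to $\Delta=\hat Z_i-z_i'z_i'^\ct$ gives $\|\Delta\|_F=O_K(\epsilon(\|z_i'\|+\epsilon))$. By \eqref{rankone}, $\Dist(\topv(\hat Z_i),z_i')=O_K(\epsilon)$. Therefore \eqref{Yhat} holds up to an entrywise error of at most some $\epsilon'=O_K(\epsilon)$.

\subsubsection{Step 3}
The factor $\Theta_1$ is absorbed by $d$, and $\Theta_2$ does not affect $\MatDist$. Passing to the twin if necessary, we may assume that $\hat Y=A\Xs+\Xi$ with $|\Xi_{ik}|\le\epsilon'$. For $\|d\|^2=N$ we have $\|\diag(d)\Xi\|_F\le\epsilon'\sqrt{Nq}$. Comparing $\hat d$ with the all-ones vector $\mathbf 1$ gives
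\[
\sqrt q\,\|P^\perp\diag(\hat d)AU\|_F=\|P^\perp\diag(\hat d)A\Xs\|_F\le2\epsilon'\sqrt{Nq}.
\]
By \eqref{gap}, the component of $\hat d$ orthogonal to $\mathbf 1$ has norm at most $2\epsilon'\sqrt N/\sigma(U)$. Since $\|\hat d\|=\|\mathbf 1\|$, there is a phase $\theta$ with $\|\hat d-\theta\mathbf 1\|\le3\epsilon'\sqrt N/\sigma(U)$. Each row of $A\Xs$ has norm at most $K\sqrt q$, and so
\[
\|\diag(\hat d)\hat Y-\theta A\Xs\|_F\le\epsilon'\sqrt{Nq}\,\big(1+3K/\sigma(U)\big).
\]
Finally, $\sigma(U)\le\max_i\|z_i\|\le K$ and $\|A^\dagger\|=\sqrt{n/N}$. The theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:smooth}}
Let $f(\zeta)\in\C^r$ be the vector polynomial whose values on $\cG_2$ are the rows of $AU$. By Markov's inequality, $\|U\|_F\le M:=\sqrt{6nr/\delta}$ except with probability $\delta/3$. On this event $\|f\|\le M$ on the closed unit polydisc. In particular, $\max_i\|z_i\|\le M$.

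\subsubsection{The navigators}
The rows in $I_0$ are orthonormal. So the $z_i$, $i\in I_0$, are independent complex Gaussian vectors with covariance $\rho^2I$. Let $t_i$ be the distance from $Z_i$ to the span of the other $Z_j$, $j\in I_0$. Then $t_i\ge|z_i^\ct Hz_i|$, where $H$ is a unit normal to that span, chosen independently of $z_i$.

Some eigenvalue of $H$ has modulus at least $r^{-1/2}$. Condition on the coordinates of $z_i$ along the other eigenvectors. The event $|z_i^\ct Hz_i|\le t$ then confines the remaining coordinate to an annulus of area at most $2\pi t\sqrt r$. So $\Pr(t_i\le t)\le2t\sqrt r/\rho^2$. Since $\|\cS^{-1}\|^2\le\sum_it_i^{-2}$, we get $\|\cS^{-1}\|\le6r^{7/2}/(\rho^2\delta)$ except with probability $\delta/3$.

\subsubsection{No approximate common zeros}
A \emph{grid line} is obtained by fixing all but one coordinate of $\zeta$ at grid values. There are at most $DN\le24n$ grid lines. On a line in direction $j$, $f$ is a polynomial in one variable $\zeta$, with reversal $\check f(\zeta)=\zeta^{n_j-1}f(1/\zeta)$. On the closed unit disc, both are bounded by $M$. By Bernstein's inequality, their derivatives are bounded by $nM$.

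At a fixed point of the disc, the coordinates of $f$ are independent complex Gaussians with variance at least $\rho^2/n$. The same holds for $\check f$. Since $r\ge2$, each of the two vectors has norm at most $2\lambda$ with probability at most $(4\lambda^2n/\rho^2)^2$. For $\lambda\le1$, the disc has a net of radius $\lambda/(nM)$ with at most $9(nM/\lambda)^2$ points. By a union bound, apart from a further event of probability $Cn^5M^2\lambda^2/\rho^4$,
\begin{equation}\label{corona}
\|f\|\ge\lambda\ \text{ and }\ \|\check f\|\ge\lambda\ \text{ on the closed unit disc, on every grid line.}
\end{equation}
Taking $\lambda=c\rho^2\sqrt\delta/(n^{5/2}M)$ makes this probability at most $\delta/3$.

\subsubsection{From \eqref{corona} to a bound on $\sigma(U)$}
Let $d$ attain the minimum $\sigma=\sigma(U)$ in \eqref{gap}. Let $g$ be the vector polynomial whose grid values are the rows of $(I-P^\perp)\diag(d)AU$. Then $\|g(\zeta)-d_\zeta f(\zeta)\|\le\sigma$ on the grid.

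Fix a grid line, and put $h=f^\ct g/\|f\|^2$ on the disc. Then $\|f\wedge g\|=\sqrt2\,\|f\|\,\|g-hf\|$. The polynomial $f\wedge g$ has degree less than $2n_j$, and its norm is at most $\sqrt2M\sigma$ at the $2n_j$ grid points of the line. By Parseval's identity and the Cauchy--Schwarz inequality, its norm is at most $2\sqrt nM\sigma$ on the whole disc. So, on the disc,
\[
\|g-hf\|\le\eta:=\frac{\sqrt{2n}\,M\sigma}\lambda,\qquad\qquad
|\bar\partial h|=\frac{|f'^\ct(g-hf)|}{\|f\|^2}\le\beta:=\frac{nM\eta}{\lambda^2}.
\]
By Green's formula, for $l\ge1$ the Fourier coefficient of $h$ on the unit circle with index $-l$ satisfies
\[
\Big|\frac1{2\pi\iu}\oint h\,\zeta^{l-1}\,\mathrm d\zeta\Big|
=\Big|\frac1\pi\iint_{|\zeta|\le1}\zeta^{l-1}\,\bar\partial h\Big|\le\frac{2\beta}{l+1}.
\]
Reversing $f$ and $g$ replaces $h(\zeta)$ by $h(1/\zeta)$ on the circle. So the same bound holds for the index $+l$. Let $h_0$ be the mean of $h$ on the circle. In the normalized $L^2$ norm on the circle,
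\[
\|h-h_0\|_{L^2}\le3\beta,\qquad\text{and hence}\qquad\|g-h_0f\|_{L^2}\le\eta+3M\beta\le4nM^2\eta/\lambda^2 .
\]
The polynomial $g-h_0f$ has degree less than $n$, so its maximum on the circle is at most $\sqrt n$ times its $L^2$ norm. At every grid point of the line we therefore have
\[
|d_\zeta-h_0|\le\frac{\sigma+4n^{3/2}M^2\eta/\lambda^2}{\lambda}\le\frac{7n^2M^3\sigma}{\lambda^4}.
\]
Any two grid points are joined by at most three moves along grid lines, and $d$ has mean zero. So every entry of $d$ has modulus at most $42n^2M^3\sigma/\lambda^4$. Since $\|d\|=1$,
\[
\sigma(U)\ge\frac{\lambda^4}{42\sqrt N\,n^2M^3}\ge\Big(\frac{\rho\delta}n\Big)^C .
\]
This completes the proof. \hfill$\square$

\end{document}
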